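\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{On the Optimal Price of Anarchy of Local Cost-Sharing Mechanisms in Weighted Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study cost-sharing mechanisms in which players send declarations, such as payments, to the resources they use. We allow arbitrary declarations, and require that a mechanism be local, charge nonnegative payments, balance the budget in equilibrium, and guarantee a pure Nash equilibrium in every game. We first show that, if the costs include the multiples of a monomial of degree greater than one, every such mechanism with finite price of anarchy contains, up to taking limits, a generalized weighted Shapley value of inflated costs. We then determine, up to an absolute constant factor, the optimal price of anarchy of these mechanisms in weighted congestion games with polynomial resource costs of degree at most $d$. No mechanism achieves less than $(d/2)^d$, and we design one that achieves $O((d/2)^d)$. The best previous guarantee was that of the Shapley value, $\Theta((d/\ln 3)^d)$, which is larger by a factor exponential in $d$. Declarations account for at most a polynomial part of this gain, since a rule without them achieves $d^{O(1)}(d/2)^d$. The gain comes from treating different scales of weight differently: among scale-free mechanisms, we prove that the Shapley value is exactly optimal.
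\end{abstract}

\section{Introduction}

In a weighted congestion game, each player selects a set of resources, such as the time slots of a server or the links of a network, and places its weight on them. A resource with load $x$ generates a cost $c(x)$ that its users must cover. The designer decides how they do so, without knowledge of the instance. The goals are that a pure {\em Nash equilibrium} (NE) always exists and that the {\em price of anarchy} (PoA), the worst case ratio between the cost of a NE and the optimal cost, is small.

The usual tool is a {\em cost-sharing rule}, which maps the set of users of a resource to their shares. The only rules that guarantee a NE are the generalized weighted Shapley values \cite{GMW14}. For polynomial costs of degree at most $d$, the PoA of the ordinary Shapley value is $\chi^d$, where $\chi\approx d/\ln 3$ is the positive root of $3x^d=1+(x+1)^d$ \cite{KR15}. This is optimal in the design space studied in \cite{GKR16} and, to our knowledge, no local, budget-balanced method that guarantees a NE was known to do better.

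Georgoulaki and Kollias \cite{GK19} went beyond rules in their study of real-time scheduling. In their coordination mechanism a job declares a payment along with its slot, and a slot opens when the payments cover its cost. For unit activation costs this lowers the PoA from $\Theta(\sqrt n)$ to $2$. Their main open question was whether mechanisms of this type, possibly with restrictions such as caps on the payments, give similar improvements in other important problems.

We address this question for weighted congestion games with arbitrary strategy spaces, and for all forms of declarations at once. The theory of rules does not apply here, for two reasons. First, the same set of users can split the cost in many ways, and an equilibrium may use a different split on every resource, tailored to the instance. Second, the price of joining a resource need not equal the share that the newcomer pays once the others have reacted. We show that a weighted Shapley value is nevertheless present in every mechanism that guarantees a NE and has finite PoA. This gives a lower bound of $(d/2)^d$ on the PoA. The bound is exponentially smaller than $\chi^d$, and we show that it is the right answer up to a constant factor.

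\subsection{Related Work}

Our starting point is the mechanism of \cite{GK19}, which was designed for the scheduling model of Tamir \cite{T18}. Coordination mechanisms were introduced in \cite{CKN04}. Games in which players declare payments go back to the connection games of \cite{ADTW08}; see \cite{HHHS18} for their relation to protocols that know the instance.

Rules that guarantee a NE were characterized by Chen, Roughgarden, and Valiant \cite{CRV10} for fixed costs, and by Gopalakrishnan, Marden, and Wierman \cite{GMW14} for arbitrary classes of costs. The latter is the closest result to our first theorem. Its proof relies on the shares being a function of the set of users, and ours takes a different route. We use a construction of Hodkinson and Otto \cite{HO03} from finite model theory, and an exchange argument inspired by the existence of memoryless strategies in multidimensional energy games \cite{CDHR10}.

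Proportional sharing has PoA $(\Theta(d/\log d))^d$ \cite{ADGMS11}, but does not guarantee a NE \cite{HK12}. Kollias and Roughgarden \cite{KR15} restored equilibria by means of the Shapley value, and further bounds for cost-sharing rules appear in \cite{GKK15,KS15}. Gkatzelis, Kollias, and Roughgarden \cite{GKR16} proved that the Shapley value is optimal in a natural class of rules. The parameters of our rules jump with the weight of a player and keep oscillating as the weight tends to zero. Our results therefore show that optimality of the Shapley value needs a regularity assumption, and that under one such assumption it extends to mechanisms with declarations. Our PoA bounds use smoothness \cite{R15} and its linear programming dual \cite{NR10,B18}.

\subsection{Summary of Our Results and Roadmap}

Section \ref{model} defines local mechanisms. All of our results concern mechanisms that charge nonnegative payments, are budget-balanced in equilibrium, and are {\em stable}, meaning that every game has a NE. In Section \ref{structure} we characterize stability, up to taking limits, for mechanisms with bounded prices and for cost classes that contain the multiples of a monomial of degree greater than one. In Section \ref{lower} we prove that the PoA for costs $ax^d$ with $d\ge2$ is at least $(d/2)^d$, and at least $\chi^d$ if the mechanism is scale-free. In Section \ref{mechanism} we design a mechanism with PoA $O((d/2)^d)$ for polynomials of degree at most $d$, and a rule without declarations with PoA $d^{O(1)}(d/2)^d$. Both depend on $d$ but not on the instance. The hidden constants are large, so the improvement over the Shapley value is asymptotic in $d$. Section \ref{conclusion} lists open problems.

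\section{Preliminaries}\label{model}

Players come from a universe $U$. Player $i$ has a weight $w_i>0$, and every positive number is the weight of infinitely many players. A cost function $c$ is nonnegative with $c(0)=0$. For a finite set $S$ of players we write $w(S)=\sum_{i\in S}w_i$ and $c(S)=c(w(S))$, and we abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$. The class $\cC_d$ consists of the finite nonnegative combinations of monomials $x^k$ with $1\le k\le d$. Note that $c$ is the total cost of a resource, so $d$ exceeds the degree of the per-unit latency by one.

A game over a class $\cC$ has a finite set $N\subset U$ of players, a finite set $E$ of resources with costs $c_e\in\cC$, and a nonempty family of {\em actions} $a\subseteq E$ for each player. An assignment $s$ gives each player an action $s_i$. If $S_e$ is the set of users of $e$, the total cost is $C(s)=\sum_e c_e(S_e)$.

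\paragraph{Mechanisms.} In a {\em local mechanism}, a player selects an action and sends one declaration, from an arbitrary set, to each resource in it. A resource charges each user a payment in $[0,\infty]$, where $\infty$ stands for not being served. The payments may depend on the cost function of the resource and on the identities, weights, and declarations of its users, and on nothing else. The cost of a player is the sum of its payments. In a NE all costs are finite and no player gains by changing its action or its declarations. The mechanism is {\em stable} if every game has a NE, and its PoA is the supremum of $C(s)/\min_{s^*}C(s^*)$ over all games and NE.

The declarations on a resource are {\em settled} if all payments there are finite and no user can lower its payment by changing its declaration. The mechanism is {\em budget-balanced} if settled declarations always produce payments that sum to the cost. The {\em state} of settled declarations is the following vector $p\in[0,\infty]^U$. For a user $i$, $p_i$ is its payment. For a non-user $j$, $p_j$ is the infimum of what $j$ pays if it joins while the others keep their declarations. Let $\cP(c,S)$ be the set of states of a resource with cost $c$ and users $S$. Since costs are additive, $s$ is the assignment of a NE if and only if there are states $p^e\in\cP(c_e,S_e)$ with
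\begin{equation}\label{nash}
\sum_{e\in s_i}p^e_i\le\sum_{e\in a}p^e_i\qquad\text{for every player $i$ and every action $a$ of $i$.}
\end{equation}
For example, a rule has one state for each pair $(c,S)$. In the mechanism of \cite{GK19}, every nonnegative split of $c(S)$ gives a state, with $p_j=c(S+j)-c(S)$ for $j\notin S$.

If a mechanism is stable, every $\cP(c,S)$ is nonempty, as games with a single resource show. If it is also budget-balanced, the price for player $i$ of a resource that nobody else uses is exactly $c(w_i)$.

A mechanism is {\em bounded} if $\sup\{p_j:p\in\cP(c,S)\}<\infty$ for all $c,S,j$. When $\cC$ contains the positive multiples of a monomial, a stable, budget-balanced mechanism with finite PoA is bounded. Otherwise we could confine the players of $S$ to a resource with cost $c$, and keep $j$ on an arbitrarily expensive private alternative in a NE.

\paragraph{Weighted Shapley values.} A {\em weight system} $\omega$ on $N$ consists of an ordered partition of $N$ into {\em tiers} and of parameters $\omega_i>0$ \cite{KS87}. For nonempty $T\subseteq N$, let $\bar T$ be the part of $T$ in the last tier that meets $T$. A set function $v$ with $v(\emptyset)=0$ has a unique expansion $v(S)=\sum_{\emptyset\ne T\subseteq S}\delta_T$, and its generalized weighted Shapley value is
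\begin{equation}\label{shapley}
\Sh^\omega_i(v,S)=\sum_{T\subseteq S:\ i\in\bar T}\frac{\omega_i}{\omega(\bar T)}\,\delta_T .
\end{equation}
These shares sum to $v(S)$. If every resource $e$ charges $\Sh^\omega(v_e,\cdot)$, for arbitrary $v_e$ and a common $\omega$, then a NE exists \cite{GMW14}.

With a single tier, $\Sh_i^\omega(v,S)=\omega_i(\Psi(S)-\Psi(S-i))$ for the {\em potential} $\Psi(S)=\sum_{\emptyset\neq T\subseteq S}\delta_T/\omega(T)$ \cite{HM89}. Equivalently, give each player an independent exponential time of rate $\omega_i$, order the players by decreasing time, and charge each one its expected marginal contribution to its predecessors. Equal parameters give the ordinary Shapley value.

\section{The Structure of Stable Mechanisms}\label{structure}

A {\em selection} $p$ picks, for every $c\in\cC$ and finite $S\subset U$, a vector $p(c,S)$ in the closure $\bar\cP(c,S)$ of $\cP(c,S)$ in the product topology. The next theorem says that a stable mechanism has a selection in which users pay at most, and newcomers at least, a weighted Shapley value.

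\begin{theorem}\label{characterization}
Let $\cC$ contain all positive multiples of $x^d$ for some $d>1$, and consider a bounded, budget-balanced local mechanism. If it is stable, then it has a selection $p$ with the following property. For every finite $N$ there are a weight system $\omega$ on $N$ and set functions $\hat c\ge c$ on $N$, one for each $c\in\cC$, with $\hat c=c$ on sets of size at most one, such that
\begin{equation}\label{sandwich}
p_i(c,S)\ \le\ \Sh^\omega_i(\hat c,S)\ \le\ p_i(c,S-i)\qquad\text{for all } i\in S\subseteq N.
\end{equation}
Conversely, if there is such a selection with $p(c,S)\in\cP(c,S)$ for all $c$ and $S$, then the mechanism is stable.
\end{theorem}

The other functions in $\cC$ are arbitrary. The condition is necessary and sufficient whenever the sets of states are closed, for example when the sets of declarations are finite.

The converse is immediate. Take a NE of the game in which resource $e$ charges $\Sh^\omega(\hat c_e,\cdot)$, and give $e$ the state $p(c_e,S_e)$. By \eqref{sandwich}, leaving a resource saves no more than in that game and joining one costs no less, so \eqref{nash} holds.

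We prove the forward direction in three lemmas, for a mechanism as in the theorem whose sets of states are nonempty. Fix finite sets $N$ and $E$. An {\em option} of a player is a pair $(a,z)$ of a set $a\subseteq E$ and a real {\em fee} $z$. Given states $p^e$, its price for player $i$ is $z+\sum_{e\in a}p_i^e$. A {\em position} gives an option to each player, and so determines the sets $S_e$. A {\em trap} is a nonempty finite set $W$ of positions with this property: at every position in $W$, and for all states $p^e\in\bar\cP(c_e,S_e)$, some player can switch to an option of strictly smaller price so that the new position is again in $W$.

\begin{lemma}\label{trap}
If there is a trap, then the mechanism is not stable.
\end{lemma}
\begin{proof}
We build a game whose equilibria are forced to lie in the trap $W$. Let $V$ be the set of (player, option) pairs that occur in $W$, and view positions as subsets of $V$. Call $B\subseteq V$ {\em bad} if no position in $W$ contains it. Bad sets have at least two elements. Following \cite{HO03}, a {\em labeled option} is an element $v\in V$ together with a label in $\{1,\dots,|B|-1\}$ for every bad set $B\ni v$. Two labeled options of different players {\em clash} if they have the same label for some bad set that contains both. Consider a clash-free family of labeled options of distinct players, with underlying set $V'\subseteq V$.
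\begin{enumerate}
\item[(a)] Some position in $W$ contains $V'$. Otherwise $V'$ is bad, and its $|V'|$ members have distinct labels in $\{1,\dots,|V'|-1\}$.
\item[(b)] If $v$ belongs to a further player and $V'\cup\{v\}$ is contained in a position in $W$, then $v$ can be labeled without a clash. Indeed, a bad set $B\ni v$ is not contained in $V'\cup\{v\}$, so at most $|B|-2$ of its labels are taken.
\end{enumerate}

By boundedness there is an $H>0$ such that all fees in $V$ exceed $-H$ and all options in $V$ have price less than $H$, for all sets of users in $N$ and all states. For every clashing pair we add a {\em clash resource} with cost $Lx^d$, where
\[ L\left((w_i+w_j)^d-w_i^d-w_j^d\right)>2|N|H\qquad\text{for all distinct } i,j\in N. \]
Each labeled option, with underlying option $(a,z)$, becomes an action of its player. It consists of $a$, the clash resources of all pairs in which the labeled option takes part, and a private resource. We scale the private resource so that the private and clash resources together cost $F+z$ when the player is alone on them. This is possible for a large enough constant $F$. Each player also has an {\em exit} action, a private resource that costs it $F+H$.

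Suppose this game has a NE. Every player pays at most $F+H$. Let $N'$ be the set of players that do not exit. If two of their actions clashed, then by budget balance they would pay more than $|N'|(F-H)+2|N|H\ge|N'|(F+H)$ in total. Hence there is no clash. By (a) and (b), a player that exits has a clash-free action, which costs less than $F+H$. So nobody exits, and the options form a position in $W$. For the states on $E$, some player has an option of smaller price that leads to a position in $W$. By (b) it can be labeled without a clash. A clash-free action costs $F$ plus the price of its option, so this deviation is profitable, a contradiction.\qed
\end{proof}

In a {\em move} $(c,S,i)$, player $i$ joins or leaves a resource with cost $c$ and users $S$. Its {\em charge} under a selection $p$ is $p_i(c,S)$ if $i$ joins and $-p_i(c,S)$ if $i$ leaves. A {\em circulation} is a nonempty finite multiset of moves that enters each pair $(c,S)$ as often as it departs from it. It is {\em improving} for $p$ if every player who moves has negative total charge.

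\begin{lemma}\label{spares}
If every selection has an improving circulation, then there is a trap.
\end{lemma}
\begin{proof}
Take a selection $p$ and a circulation that is improving for it. Decompose the circulation into cycles, let a separate {\em token} travel around each cycle, and run the cycles one after another. This gives a periodic sequence of moves. Attach a vector of fees to each phase of the sequence, so that a move of player $i$ changes only the fee of $i$, and changes it by
\[ -(\text{charge of the move})+\frac{\text{total charge of }i}{\text{number of moves of }i}. \]
The fees return to their initial values after one period. We call the sequence with its fees a {\em schedule}. It is {\em good} for a selection if, for every move, the charge under that selection plus the change in the fee is negative. Our schedule is good for $p$, and hence for an open set of selections. The space of selections is compact by Tychonoff's theorem. So there are finitely many schedules such that every selection has a good one among them.

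Let $N$ contain all players that appear in these schedules. We define one {\em role} for every token of every schedule, and one {\em spare} role for every pair $(c,S)$ that some schedule visits. Let $E$ have one resource for each role, with the corresponding cost function. A position in $W$ is specified by a phase for each schedule and by a bijection between resources and roles that respects cost functions. A resource that plays a token has the users of that token in the current phase. The resource that plays the spare $(c,S)$ has users $S$. The fee of a player is the sum of its current fees in all schedules.

Consider such a position and arbitrary states on the resources. The states of the spares extend to a selection $p$, and some schedule is good for $p$. Let $(c,S,i)$ be its next move. The token that is about to move and the spare $(c,S)$ are played by resources with the same cost function and the same users. Exchanging their roles therefore does not change the position. After the exchange, the token is played by a resource whose state is $p(c,S)$. Now advance the schedule by one phase. The new position is in $W$, only the option of $i$ has changed, and its price has strictly decreased.\qed
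\end{proof}

\begin{lemma}\label{potential}
A selection with no improving circulation has the property stated in Theorem \ref{characterization}.
\end{lemma}
\begin{proof}
Fix $N$ and a nonempty $P\subseteq N$. Consider the circulations in which all sets of users lie in $N$ and only players of $P$ move. Their vectors of total charges in $\mathbb R^P$ are closed under addition, and none is negative in every coordinate. By rational approximation, the convex cone they generate also misses the open negative orthant. Separating the two gives a nonzero $\lambda\in\mathbb R^P_{\ge0}$ that has a nonnegative inner product with all of these vectors.

Fix $c$, and give each move $(c,S,i)$ with $i\in P$ a length equal to $\lambda_i$ times its charge. The resulting digraph on the subsets of $N$ has no negative cycle. Hence there is a function $\Psi_c$ with
\begin{equation}\label{lengths}
\lambda_ip_i(c,S)\le\Psi_c(S)-\Psi_c(S-i)\le\lambda_ip_i(c,S-i)\qquad\text{for all } i\in S\cap P.
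\end{equation}
Start with $P=N$, let the support of $\lambda$ be the first tier, remove it from $P$, and repeat. Let $\Psi_c^r$ be the function obtained in round $r$. For a player $i$ in tier $r$, take $\lambda_i$ from that round and set
\[ \omega_i=1/\lambda_i,\qquad \phi_i(S)=\omega_i\left(\Psi_c^r(S)-\Psi_c^r(S-i)\right). \]
By \eqref{lengths}, $p_i(c,S)\le\phi_i(S)\le p_i(c,S-i)$. So $\hat c(S)=\sum_{i\in S}\phi_i(S)$ is at least $c(S)$, with equality when $|S|\le1$.

It remains to identify $\phi$. Players in tiers after $r$ have $\lambda_i=0$ in round $r$, so by \eqref{lengths} they do not affect $\Psi^r_c$. Thus in the expansion $\Psi^r_c(S)=\sum_{T\subseteq S}b^r_T$, the coefficient $b_T^r$ vanishes if $T$ meets a later tier. It follows that $\phi_i(S)=\omega_i\sum_{T\subseteq S:\,i\in\bar T}b^r_T$. This is \eqref{shapley} with $\delta_T=\omega(\bar T)b_T^{r(T)}$, where $r(T)$ is the tier of $\bar T$. Summing over $i\in S$ shows that these $\delta_T$ are the coefficients of $\hat c$.\qed
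\end{proof}

A stable mechanism has no trap, so it has a selection without improving circulations. This completes the proof of Theorem \ref{characterization}.

\section{Lower Bounds for Monomial Cost Functions}\label{lower}

In this section $d\ge2$ and $\cC$ contains all positive multiples of $x^d$. Recall that $\chi$ is defined by $(1+1/\chi)^d+\chi^{-d}=3$. The left side decreases in $\chi$, and $e+1/4<3$, so $1<\chi<d$.

Call a mechanism {\em scale-free} if, for $c(x)=ax^d$ and $j\ne i$, the supremum of $p_j/c(w_i)$ over $p\in\cP(c,\{i\})$ depends only on $w_j/w_i$. This holds for every mechanism that ignores the names of the players and the units of weight and cost. Examples are the Shapley value, the mechanism of \cite{GK19}, and variants of the latter that cap payments at a fixed multiple of the proportional share.

\begin{theorem}\label{general-lower}
For costs $ax^d$ with $d\ge 2$, every stable, budget-balanced local mechanism has PoA at least $(d/2)^d$.
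\end{theorem}

\begin{theorem}\label{scale-free}
For costs $ax^d$ with $d\ge 2$, every stable, budget-balanced, scale-free local mechanism has PoA at least $\chi^d$.
\end{theorem}

Both proofs have the same plan. A small PoA requires that light players can join a heavy player cheaply. By Theorem \ref{characterization}, light players then have priority over much heavier ones. Such priorities force some newcomers to pay nearly the full marginal cost, which is too much.

We may assume that the PoA is finite, so the mechanism is bounded. Fix the selection of Theorem \ref{characterization}, let $c(x)=x^d$, and write $p(S)=p(c,S)$. A finite set $N$ is {\em $q$-regular} if
\begin{equation}\label{regular}
p_j(S)\le q\,w_j\left(w(S)+qw_j\right)^{d-1}\qquad\text{for all } S\subseteq N \text{ and } j\in N\setminus S.
\end{equation}

\begin{lemma}\label{regular-lemma}
If the PoA is less than $q^d$, then there is an infinite set $\mathcal W\subseteq\{\chi^{-1},\chi^{-2},\dots\}$ such that every finite list of weights from $\mathcal W$, with repetitions allowed, is the list of weights of a $q$-regular set.
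\end{lemma}
\begin{proof}
Choose $\epsilon>0$ such that the PoA is at most $R=(1-\epsilon)q^d$. We claim that there are numbers $y_i\in[1,R]$, for $i\in U$, such that
\begin{equation}\label{dual}
\sum_{j\in T}y_jp_j(S)-\sum_{i\in S}y_ip_i(S)\le R\,c(T)-c(S)\qquad\text{for all disjoint finite } S,T.
\end{equation}
Suppose the inequalities for the subsets of some finite $N$ have no nonnegative solution. By Farkas' lemma there are $\nu_{S,T}\ge0$ such that $\sum\nu_{S,T}\,c(S)>R\sum\nu_{S,T}\,c(T)$ and
\[ \sum_{(S,T):\,i\in S}\nu_{S,T}\,p_i(S)\le\sum_{(S,T):\,i\in T}\nu_{S,T}\,p_i(S)\qquad\text{for all } i\in N. \]
A small increase of each $\nu_{\emptyset,\{i\}}$ makes all of these inequalities strict. We may then replace each $p(S)$ by a nearby state in $\cP(c,S)$, and take all $\nu_{S,T}$ to be positive integers by perturbing and scaling. Create $\nu_{S,T}$ resources with cost $c$ for each pair $(S,T)$. The first action of player $i$ consists of the resources with $i\in S$, and the second of those with $i\in T$. By \eqref{nash} the first actions form a NE. They cost more than $R$ times as much as the second actions, a contradiction. So a solution exists for each finite $N$. The pairs $(\{i\},\emptyset)$ and $(\emptyset,\{i\})$ give $1\le y_i\le R$, and compactness of $[1,R]^U$ proves the claim.

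By the pigeonhole principle there are an interval $[y,y+\epsilon]$ with $y\ge1$ and an infinite $\mathcal W$ such that each weight in $\mathcal W$ belongs to infinitely many players with $y_i$ in this interval. We use only these players. If $w(S)\le q\,w(T)$, then \eqref{dual} gives
\[ y\sum_{j\in T}p_j(S)\le R\,c(T)+(y+\epsilon-1)\,c(S)\le y\,(q\,w(T))^d. \]
Fix $S$ and a weight $w$, and let $m=\lfloor w(S)/(qw)\rfloor+1$, so that $w(S)\le qmw\le w(S)+qw$. Fewer than $m$ players of weight $w$ outside $S$ violate \eqref{regular}, since $m$ of them would form a set $T$ contradicting the last display. Given a list of weights, draw each player uniformly from its own large pool of players of that weight, with the pools disjoint. Each of the finitely many conditions in \eqref{regular} fails with a probability that tends to zero as the pools grow.\qed
\end{proof}

Call an ordered pair $(j,i)$ of distinct players {\em $\theta$-cheap} if
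\[ p_j(\{i\})\le c(w_j)+\theta\left(c(w_i+w_j)-c(w_i)-c(w_j)\right). \]

\begin{lemma}\label{crowd}
For $0<q<d$ and $0<\theta<1/2$, there are integers $n,h\ge 2$ such that no disjoint finite sets $G_1,\dots,G_n$ satisfy all of the following.
\begin{enumerate}
\item[(a)] All their players have weight at most $1/n$, and $1-1/n\le w(G_r)\le1$ for all $r$.
\item[(b)] Their union is $q$-regular.
\item[(c)] For $r<n$, every $j\in G_r$ is linked to every $i\in G_{r+1}$ by a sequence of players $j=j_0,\dots,j_t=i$ with $t\ge h$, in which every pair $(j_{l-1},j_l)$ is $\theta$-cheap.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_r=q(r+1)^{d-1}+2$ and $B=\sum_{r=1}^nb_r$. Since $B=(q/d+o(1))n^d$, we can fix $n\ge\max\{q,3\}$ with $B<(n-2)^d$. Let $\kappa=\theta/(1-\theta)<1$ and fix $h\ge2$ with $\kappa^h(B+n)\le1/n$.

Suppose the sets exist. Apply Theorem \ref{characterization} to a finite $N$ that contains them and the linking players, and write $\phi=\Sh^\omega(\hat c,\cdot)$. Let $(j,i)$ be a $\theta$-cheap pair in $N$. The coefficient $\delta_{\{i,j\}}$ of $\hat c$ is at least $c(w_i+w_j)-c(w_i)-c(w_j)>0$, so by \eqref{sandwich} player $j$ receives at most a $\theta$ fraction of it. Hence either $j$ is in an earlier tier than $i$, or they share a tier and $\omega_j\le\kappa\omega_i$.

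Multiply the parameters in the $l$-th tier by $\tau^l$ and merge all tiers. This gives parameters $\omega'$ and shares $\phi'=\Sh^{\omega'}(\hat c,\cdot)$ with a potential $\Psi$. By \eqref{shapley}, $\phi'\to\phi$ as $\tau\to\infty$. Fix $\tau$ so large that $|\phi'_j(S)-\phi_j(S)|\le w_j$ always, and that $\omega'_j\le\kappa\omega'_i$ for all $\theta$-cheap pairs in $N$. Then:
\begin{itemize}
\item $\omega'_j\le\kappa^h\omega'_i$ whenever $j\in G_r$, $i\in G_{r'}$, and $r<r'$, by (c);
\item $\phi'_j(S)\ge-w_j$ always, by \eqref{sandwich};
\item $\phi'_j(S)\le w_j(b_r-1)$ whenever $j\in S\subseteq G_1\cup\dots\cup G_r$, by \eqref{sandwich}, (a), and (b).
\end{itemize}
Let $S$ be a subset of $G_1\cup\dots\cup G_n$ that minimizes
\[ \Phi(S)=\Psi(S)-\sum_{r=1}^n\ \sum_{j\in S\cap G_r}\frac{w_jb_r}{\omega'_j}. \]
Removing a player does not decrease $\Phi$, so $\phi'_j(S)\le w_jb_r$ for $j\in S\cap G_r$. Summing gives $w(S)^d\le\hat c(S)\le B$.

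Now fix $r$ and let $\bar\omega=\max_{j\in G_r}\omega'_j$. Delete from $S$, one at a time, the players of $G_{r+1},\dots,G_n$. Deleting $j\in G_{r'}$ raises $\Phi$ by at most $w_j(b_{r'}+1)/\omega'_j$, so the total increase is at most $\kappa^h(B+n)/\bar\omega\le1/(n\bar\omega)$. Then add the players of $G_r\setminus S$ one at a time. Adding $j$ lowers $\Phi$ by at least $w_j/\bar\omega$. Minimality of $S$ implies $w(G_r\setminus S)\le1/n$. This holds for every $r$, so $w(S)\ge n-2$, contradicting $B<(n-2)^d$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{general-lower}]
Suppose the PoA is less than $q^d$ for some $q<d/2$. Choose $\theta\in(q/d,1/2)$ and $\eta\in(0,1)$ with $q(1+q\eta)^{d-1}\le\theta d$. In a $q$-regular set, every pair with $w_j\le\eta w_i$ is $\theta$-cheap, because
\[ p_j(\{i\})\le\theta d\,w_jw_i^{d-1}\le\theta\left(c(w_i+w_j)-c(w_i)\right). \]
Take $n$ and $h$ from Lemma \ref{crowd}. Choose $(n-1)h+1$ weights in $\mathcal W$, all at most $1/n$, each at most $\eta$ times the next. For every $h$-th of these weights $w$, starting with the first, form a group of $\lfloor1/w\rfloor$ players. For each remaining weight take one linking player. By Lemma \ref{regular-lemma} all these players can be chosen to form a $q$-regular set. This contradicts Lemma \ref{crowd}.\qed
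\end{proof}

\begin{proof}[of Theorem \ref{scale-free}]
Let $\sigma$ be the supremum in the definition of scale-freeness for $w_j/w_i=1/\chi$. First suppose $\sigma\ge1$, and fix $t\in(0,1)$. For $r=1,\dots,m$, player $r$ has weight $\chi^{-r}$, and resource $r$ has the monomial cost that equals $t^r$ at this load. Player $1$ must use resource $1$, and player $r>1$ chooses between resources $r$ and $r-1$. Placing every player $r$ on resource $r$ is a NE, since resource $r-1$ has a state in which its price for player $r$ is at least $t^r$. Moving every player $r>1$ to resource $r-1$ gives a cost of at most $3+m\chi^{-d}$. Letting $t\to1$ and then $m\to\infty$ shows that the PoA is at least $\chi^d$.

Now suppose $\sigma<1$. For $w_j=w_i/\chi$, the right side in the definition of $\theta$-cheap equals $c(w_i)(\chi^{-d}+2\theta(1-\chi^{-d}))$, which tends to $c(w_i)$ as $\theta\to1/2$. So all such pairs are $\theta$-cheap for a common $\theta\in(0,1/2)$. Assume the PoA is less than $q^d$ for some $q<\chi<d$. Take $n,h$ from Lemma \ref{crowd}, and $n$ increasing weights in $\mathcal W$ that are at most $1/n$ and have consecutive ratios at least $\chi^h$. Form groups with a $q$-regular union as before, and link them through arbitrary players whose weights are the intermediate powers of $\chi$. This again contradicts Lemma \ref{crowd}.\qed
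\end{proof}

\section{Coordination Mechanism}\label{mechanism}

We now match Theorem \ref{general-lower}. The constants hidden in this section are absolute.

\begin{theorem}\label{upper}
For every $d\ge2$ there is an anonymous, stable, budget-balanced local mechanism for $\cC_d$ with PoA $O((d/2)^d)$.
\end{theorem}

\begin{theorem}\label{upper-rule}
For every $d\ge2$ there is a weighted Shapley value, with $\omega_i$ a function of $w_i$, whose PoA for $\cC_d$ is at most $d^{O(1)}(d/2)^d$.
\end{theorem}

The worst case of the Shapley value is the chain in the proof of Theorem \ref{scale-free}, where each player considers joining one that is $\Theta(d)$ times heavier. We give such players very different parameters. Lemma \ref{crowd} warns against letting the parameters grow steadily with the weight, so we make them periodic in its logarithm.

\subsection{Two Bounds for Weighted Shapley Values}

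We use a single tier with $1\le\omega_i\le\Lambda^2$, where $\omega_i$ depends only on $w_i$, and we set $y_i=\omega_i^{-1/2}$. For $c(x)=x^k$ write
\[ \phi_i(S)=\Sh^\omega_i(c,S),\qquad Y(S)=\sum_{i\in S}y_i\phi_i(S),\qquad \Delta_i(S)=c(S)-c(S-i). \]
By convexity, $0\le\phi_i(S)\le\Delta_i(S)$, the share $\phi_i(S)$ does not decrease when $S$ grows, and every $D\subseteq S$ pays at least $c(D)$. With the parameters held fixed, all our inequalities are homogeneous in the weights. So, when we consider a nonempty set $S$ of users, {\em we measure weights in units in which $w(S)=1$}.

\begin{lemma}\label{smooth}
Consider a budget-balanced mechanism for $\cC_d$ with a single state $p(c,S)$ for each pair $(c,S)$, which is linear in $c$. For $c(x)=x^k$, write $p(S)=p(c,S)$ and $X(S)=\sum_{i\in S}y_ip_i(S)$. Suppose there are $B,Q_k\ge0$ such that, for all $k\in[1,d]$ and nonempty $S$:
\begin{enumerate}
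\item[(i)] $p_j(S)\le\phi_j(S+j)+Bw_j^k$ for $j\notin S$, and $p_j(S)\le\phi_j(S)$ for $j\in S$ with $w_j\le4/d$;
\item[(ii)] $y_j\phi_j(S+j)\le Q_kw_jX(S)$ for $j\notin S$ with $w_j\le4/d$.
\end{enumerate}
Then the PoA is at most
\[ R=d\Lambda\left(B+\Bigl(1+\frac d4\Bigr)^d+\sup_{1\le k\le d}\ \frac1k\Bigl(\frac{Q_k}{1-1/d}\Bigr)^k\right). \]
\end{lemma}
\begin{proof}
It suffices to prove, for each monomial and all finite $S$ and $T$, that
\begin{equation}\label{smoothness}
d\Lambda\sum_{j\in T}y_jp_j(S)\le R\,c(T)+d\Lambda X(S)-c(S).
\end{equation}
Indeed, \eqref{smoothness} extends to $\cC_d$ by linearity. Sum it over all resources, with $S$ the users in a NE $s$ and $T$ the users in an optimum $s^*$. By \eqref{nash}, multiplied by $d\Lambda y_i$ and summed over the players, the total left side is at least the total of the terms $d\Lambda X(S)$. What remains is $C(s)\le R\,C(s^*)$.

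If $S=\emptyset$, the left side of \eqref{smoothness} is at most $d\Lambda c(T)$. Otherwise $c(S)=1$ and $X=X(S)\in[1/\Lambda,1]$. Let $v=w(T)$. If $v>4/d$, then by (i) and convexity,
\begin{align*}
\sum_{j\in T}p_j(S)&\le1+\sum_{j\in T\setminus S}\left((1+w_j)^k-1\right)+Bv^k\\
&\le(1+v)^k+Bv^k\le\left((1+d/4)^d+B\right)v^k,
\end{align*}
which gives \eqref{smoothness}.

Let $v\le4/d$. A player $j\in S\cap T$ pays at most $\phi_j(S)\le\phi_{j'}(S+j')$, where $j'\notin S$ has the same weight as $j$. So (i) and (ii) give $\sum_{j\in T}y_jp_j(S)\le Q_kvX+Bv^k$. Put $u=Q_kv/(1-1/d)$. Using $1\le\Lambda X$ and $u-1\le u^k/k$, we get
\[ d\Lambda X(Q_kv-1)+1\le d\Lambda X(1-1/d)(u-1)\le d\Lambda u^k/k, \]
and \eqref{smoothness} follows.\qed
\end{proof}

Condition (ii) always holds with $Q_k=e^4d\Lambda$, since $\phi_j(S+j)\le kw_j(1+w_j)^{k-1}$ and $y_j\le1\le\Lambda X(S)$. This has two consequences. First, the ordinary Shapley value proves both theorems for $d$ below any constant, so {\em from now on $d$ is sufficiently large}. Second, when $\Lambda=d^{O(1)}$, the degrees $k\le\sqrt d$ contribute only $d^{O(\sqrt d)}$ to $R$. We need better bounds only for $k>\sqrt d$.

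Fix the constants $A=2e^8$ and $K=2Ae^{34A}$. For a nonempty $S$ and $j\notin S$, let $x\in[0,1]$ be the total weight of the predecessors of $j$ in the random order of $S+j$. Since $x+w_j\le(1+2w_j)\max\{x,1/2\}$,
\begin{equation}\label{derivative}
\phi_j(S+j)\le w_j\,\E\left[k(x+w_j)^{k-1}\right]\le w_j\,e^{2kw_j}\,\E\left[k\max\{x,1/2\}^{k-1}\right].
\end{equation}
Let $g(x)=x^k$ for $x\ge1/2$ and $g(x)=0$ otherwise, and let $G=\E[g(x)]$. The first part of the next lemma is the source of the factor $1/2$ in our bounds.

\begin{lemma}\label{half}
Let $\sqrt d<k\le d$, and let every $\omega_i$ be an integer power of $K^2$. Then $y_jG\le Y(S)/2$. If every $i\in S$ with $\omega_i=\omega_j$ has $w_i\le8/k$, then $y_jG\le Y(S)/A$.
\end{lemma}
\begin{proof}
For $P\subseteq S$, let $G(P)$ be the expectation of $g(x)$ in the random order of $P+j$, with the units unchanged. The last player in a random order is drawn with probability proportional to its parameter, and the order of the others then has its original distribution. Hence
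\begin{align*}
(\omega_j+\omega(P))\,G(P)&=\omega_j\,g(w(P))+\sum_{i\in P}\omega_iG(P-i),\\
\omega(P)\,Y(P)&=\sum_{i\in P}\sqrt{\omega_i}\,\Delta_i(P)+\sum_{i\in P}\omega_iY(P-i).
\end{align*}
Let $\rho_i=\sqrt{\omega_i/\omega_j}$, and suppose that for some $\beta>0$,
\begin{equation}\label{local}
g(w(P))\le\beta\sum_{i\in P}\left(\frac{\phi_i(P)}{\rho_i}+\rho_i\Delta_i(P)\right)\qquad\text{for all } P\subseteq S.
\end{equation}
We claim that $y_jG(P)\le\beta Y(P)$ for all $P\subseteq S$. Both sides vanish for $P=\emptyset$. By induction, and by \eqref{local} multiplied by $\sqrt{\omega_j}$,
\begin{align*}
(\omega_j+\omega(P))\,y_jG(P)&\le\beta\Bigl(\omega_jY(P)+\sum_{i\in P}\sqrt{\omega_i}\,\Delta_i(P)+\sum_{i\in P}\omega_iY(P-i)\Bigr)\\
&=\beta\,(\omega_j+\omega(P))\,Y(P).
\end{align*}
Each term of the sum in \eqref{local} is at least $(\rho_i+1/\rho_i)\phi_i(P)\ge2\phi_i(P)$. So \eqref{local} holds with $\beta=1/2$.

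For the second part we verify \eqref{local} with $\beta=1/A$. We may assume $w(P)\ge1/2$. Let $m$ be the fraction of $w(P)$ held by players with $\omega_i=\omega_j$. The other players have $\rho_i+1/\rho_i\ge K$, and together they pay at least $(1-m)^kc(P)$. A player with $\omega_i=\omega_j$ has relative weight $u=w_i/w(P)\le16/k$, so
\[ \frac{\Delta_i(P)}{c(P)}\ge1-e^{-ku}\ge\frac{ku}{1+ku}\ge\frac{ku}{17}. \]
The sum in \eqref{local} is therefore at least $(K(1-m)^k+km/17)\,c(P)$. If $km\ge17A$, this is at least $A\,c(P)$. Otherwise $m\le1/2$ because $k$ is large, so $K(1-m)^k\ge Ke^{-2km}\ge Ke^{-34A}\ge A$.\qed
\end{proof}

\subsection{An Asymptotically Optimal Mechanism}

Let $M=2AK^8$ and $L=2e^{16M}$, and set
\[ \omega_i=K^{2\left(\lfloor2\log_dw_i\rfloor\bmod5\right)},\qquad\Lambda=K^4. \]
Two players whose ratio of weights lies in $[\sqrt d,d^2]$ have different parameters.

Consider $c(x)=x^k$ with $k>\sqrt d$. A nonempty set $S$ is {\em crowded} if $\sum_{i\in S}\min\{kw_i,1\}\ge M$, and a member of $S$ is {\em large} if $w_i\ge8/k$. If $S$ is not crowded, it has fewer than $M$ large members, and its other members weigh at most $8M/k\le1/2$ in total. In that case a heaviest member $h$ is large and has $w_h\ge1/(2M)$. Call $S$ {\em special} if it is not crowded and has at least two large members. For $k\le\sqrt d$ no set is special.

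The {\em regular share} of $i\in S$ is $\xi_i(S)=\phi_i(S)$, with one exception. If $S$ is special and $y_h\,c(S)>Y(S)$, then the heaviest members split $c(S)$ equally and the others pay nothing. The {\em late price} of $i\in S$ is
\[ \pi_i(S)=\phi_i(S)+\omega_iL\,(kw_i/8)^k. \]
Both quantities are extended to $\cC_d$ by linearity.

In our mechanism, each user declares the total load that it expects on the resource. If all declarations are correct, every user pays its regular share. Otherwise, a user with a correct declaration pays its late price, and a user with an incorrect one pays its late price plus one.

\begin{lemma}\label{stable}
The mechanism is budget-balanced and stable. For nonempty $S$, its only state has $p_i=\xi_i(S)$ for $i\in S$ and $p_j=\pi_j(S+j)$ for $j\notin S$.
\end{lemma}
\begin{proof}
For $c(x)=x^k$, let $H(S)=0$ if $|S|\le1$, and otherwise let
\[ H(S)=\max_{P\subseteq S,\ |P|\ge2}\ \min\Bigl\{w(P),\ \frac k8\min_{i\in P}w_i\Bigr\}^k. \]
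A maximizing $P$ either avoids $i$ or has value at most $(kw_i/8)^k$. Hence $0\le H(S)-H(S-i)\le(kw_i/8)^k$. If $S$ is special, its large members show that $H(S)\ge(1-8M/k)^k\ge e^{-16M}$. On the other hand, $H(S-h)\le(1-1/(2M))^k\le e^{-16M}/2$, because $k$ is large. So $L(H(S)-H(S-h))\ge1=c(S)$ for every heaviest member $h$.

Let $\hat\Psi=\Psi+LH$, where $\Psi$ is the potential of $\phi$. We have shown that
\begin{equation}\label{own}
\xi_i(S)\le\omega_i\bigl(\hat\Psi(S)-\hat\Psi(S-i)\bigr)\le\pi_i(S),
\end{equation}
and the middle term equals $c(w_i)$ when $S=\{i\}$. These facts extend to $\cC_d$ by linearity.

Since $\xi_i\le\pi_i$, a correct declaration is always strictly better than an incorrect one. So the declarations are settled exactly when all are correct, and the budget is then balanced. A newcomer to a nonempty resource makes the existing declarations incorrect, so the least it can pay is its late price. Finally, by \eqref{own}, an assignment that minimizes $\sum_e\hat\Psi_e(S_e)$ satisfies \eqref{nash}.\qed
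\end{proof}

\begin{proof}[of Theorem \ref{upper}]
We apply Lemma \ref{smooth}. Condition (i) holds with $B=K^8L(d/8)^d$, since a member of a special set with weight at most $4/d$ is not a heaviest member. By the definition of the regular shares, $X(S)\ge Y(S)\ge K^{-4}$, and $X(S)\ge y_h$ if $S$ is special.

We verify (ii) for $k>\sqrt d$ with $Q_k=d/2+O(1)$. Since $kx^{k-1}\le kx^k+1$ and $k2^{1-k}\le1$, inequality \eqref{derivative} gives
\begin{equation}\label{unit}
y_j\phi_j(S+j)\le w_j\,e^{2dw_j}\left(d\,y_jG+K^4X(S)\right).
\end{equation}
If $w_j\le d^{-2}$, then by Lemma \ref{half} this is at most $w_j\,e^{2/d}(d/2+K^4)X(S)$, as required. Let $d^{-2}<w_j\le4/d$. Then $e^{2dw_j}\le e^8=A/2$, so by \eqref{unit} it suffices to prove that $y_jG\le X(S)/A$.

Suppose first that $S$ is crowded. Let $Z=1-x$ be the weight of the players after $j$, so that $G\le\E[e^{-kZ}]$. Given that the time of $j$ is $t$, the members of $S$ come after $j$ independently, each with probability at least $1-e^{-t}$. Using $1-e^{-z}\ge\min\{z,1\}/2$,
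\[ \E\left[e^{-kZ}\mid t\right]\le\prod_{i\in S}\left(1-(1-e^{-t})(1-e^{-kw_i})\right)\le e^{-(1-e^{-t})M/2}. \]
The density of $t$ is at most $\omega_je^{-t}$, so $G\le\omega_j\int_0^1e^{-uM/2}du\le2\omega_j/M$. Hence $y_jG\le2K^4/M=K^{-4}/A\le X(S)/A$.

Suppose now that $S$ is not crowded. Then $w_h/w_j\in[d/(8M),d^2]\subseteq[\sqrt d,d^2]$, so $\omega_h\ne\omega_j$. If $S$ is not special, $h$ is its only large member, and the second part of Lemma \ref{half} applies. If $S$ is special, note that $h$ precedes $j$ with probability $\omega_j/(\omega_j+\omega_h)$, and that otherwise $x\le1-1/(2M)$. As $k$ is large and $K\ge2A$,
\[ y_jG\le y_h\,\frac{\sqrt{\omega_j\omega_h}}{\omega_j+\omega_h}+\Bigl(1-\frac1{2M}\Bigr)^k\le\frac{y_h}K+\frac{K^{-4}}{2A}\le\frac{y_h}A\le\frac{X(S)}A. \]

Thus (ii) holds for all $k>\sqrt d$ with a common value $Q_k=(1-1/d)Q$, where $Q=d/2+O(1)$. Since $Q^k/k$ increases in $k$, these degrees contribute at most $\Lambda Q^d=O((d/2)^d)$ to $R$. All other terms of $R$ are $o((d/2)^d)$.\qed
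\end{proof}

\subsection{A Rule without Declarations}

Declarations were needed only for special sets. With more values of the parameter, the second part of Lemma \ref{half} covers these sets as well.

\begin{proof}[of Theorem \ref{upper-rule}]
Let $m=\lceil2\log_2d\rceil+1$, and charge the weighted Shapley value with
\[ \omega_i=K^{2\left(\lfloor\log_2w_i\rfloor\bmod m\right)},\qquad\Lambda=K^{m-1}=d^{O(1)}. \]
Two players whose ratio of weights lies in $[2,d^2]$ have different parameters. In Lemma \ref{smooth} we have $X=Y$, and (i) holds with $B=0$.

Let $k>\sqrt d$, $\ell=\ln(d\Lambda)=O(\log d)$, and $x_0=1-\ell/(k-1)\ge1/2$. For $x\ge x_0$ we have $kx^{k-1}\le(k+4\ell)g(x)$. For $x<x_0$ we have $k\max\{x,1/2\}^{k-1}\le ke^{-\ell}\le1/\Lambda\le Y(S)$. So \eqref{derivative} gives
\[ y_j\phi_j(S+j)\le w_j\,e^{2dw_j}\bigl((d+4\ell)\,y_jG+Y(S)\bigr). \]
If $w_j\le d^{-2}$, we use $e^{2dw_j}\le e^{2/d}$ and $y_jG\le Y(S)/2$. If $d^{-2}<w_j\le4/d$, every $i\in S$ with $\omega_i=\omega_j$ has $w_i<2w_j\le8/k$, and we use $e^{2dw_j}\le A/2$ and $y_jG\le Y(S)/A$. In both cases (ii) holds with $Q_k=d/2+O(\log d)$. Since $(d/2+O(\log d))^d=d^{O(1)}(d/2)^d$, Lemma \ref{smooth} gives the theorem.\qed
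\end{proof}

\begin{remark}
By Theorems \ref{general-lower} and \ref{upper-rule}, declarations of any kind improve the optimal PoA of stable, budget-balanced local mechanisms for $\cC_d$ by at most a factor $d^{O(1)}$. By Theorems \ref{scale-free} and \ref{upper}, giving up scale-freeness improves it by a factor $\Omega((2/\ln3)^d)$, where $2/\ln3>1.82$.
\end{remark}

\section{Conclusion and Open Problems}\label{conclusion}

We asked how much local declarations can achieve when the budget must balance in equilibrium and an equilibrium must exist for all strategy spaces. For polynomial costs of degree at most $d$, the optimal price of anarchy is $\Theta((d/2)^d)$. The lower bound rests on a characterization of stable mechanisms by weighted Shapley values of inflated costs, and the upper bound on parameters that are periodic in the logarithm of the weight.

Several questions remain. We do not know whether the factor $d^{O(1)}$ in Theorem \ref{upper-rule} is needed, or for which small values of $d$ the Shapley value can be improved. Lemma \ref{trap} uses a convex monomial to keep players apart, so the characterization is open for classes that contain only concave costs. Finally, our lower bounds require stability for arbitrary strategy spaces. It would be interesting to know which restricted spaces, such as paths in a network, already force the same structure.

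\end{document}
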